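# A Short Proof of the Simplicity Bias of Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Tsoy & Konstantinov (2024) says that a two-layer network trained from small weights is soon dominated by neurons pointing at the global extrema of a data-dependent function. We give a short proof based on one Grönwall comparison and one scalar differential inequality. It uses no o-minimal structures or Łojasiewicz inequality, and it works in every dimension $d\ge2$. The original proof treats a curvature condition as automatic, and without this condition the printed theorem is false. We show that the theorem holds for a dataset if and only if the condition does. Thus, our proof gives all the original conclusions on every dataset for which they are true. For the other datasets, we prove alignment without a rate. We also give a short proof of the companion theorem on growth to a constant scale.

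## 1. Introduction

Neural networks often base their predictions on a few simple features, which can make them unreliable under distribution shift (Shah et al., 2020). For two-layer networks with small initialization, Lyu et al. (2021) established this *simplicity bias* on linearly separable data. Tsoy & Konstantinov (2024, Theorem 4.1) treated general data. They split the neurons into *prominent* ones, which align with the global extrema of a function $G$, and the rest, which are polynomially smaller.

Their proof first shows that every neuron of a decoupled system converges in direction. To this end, it integrates the activation in closed form, verifies definability for odd $d$, and applies a Kurdyka–Łojasiewicz inequality. It then estimates a local convergence rate, bounds the growth of the network, and couples directions and scales separately.

**Contributions** We prove the theorem with much less. The local estimate already implies convergence for the prominent neurons, and convergence of the others is never needed. Moreover, the decoupled dynamics is globally Lipschitz in Cartesian coordinates, so one comparison replaces the growth bound and both couplings. Appendix A contains the whole argument.

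The statement needs one correction. The original local estimate uses a sign condition on the Hessian of $G$, which we call *concavity*. It holds for almost every dataset once the activation is close enough to ReLU (Proposition 5.1), but the printed theorem fails on a dataset with two points (Example 5.2). We therefore assume concavity explicitly and prove that the printed conclusions imply it (Proposition 5.3). These results determine the scope of the theorem and play no part in its proof.

## 2. Related Work

**Early alignment** The function $G$ and the decoupled system go back to Maennel et al. (2018). Boursier & Flammarion (2025) quantify alignment for (leaky) ReLU networks on generic data, with a main theorem that excludes saddles of $G$. Kumar & Haupt (2024) treat two-homogeneous networks, using definability and the method of Ji & Telgarsky (2020). Neither result gives the separation of growth rates studied here. The closest work is Tsoy & Konstantinov (2024), to whom the statements of Theorems 4.2 and 4.4 are due. Our inequality (7) is a version of their local estimate. They apply it after proving convergence, whereas we use it to obtain convergence.

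**Escape from the origin** Comparing a rescaled trajectory with the flow of the linearized loss is standard (Lyu et al., 2021; Kumar & Haupt, 2024). The construction of a limiting escape trajectory in Appendix B follows Li et al. (2021) and Lyu et al. (2021), and the embedding of a narrow network comes from the latter. Kumar & Haupt (2025) construct such trajectories for homogeneous networks, assuming that the initial direction is attracted to a nondegenerate maximizer.

**Classical tools** We use the familiar principle that an attracting cluster point of a trajectory is its limit. Appendix C also uses Łojasiewicz's finite-length argument and the invariant cone argument of stable manifold theory.

## 3. Setting

We work in the model of Tsoy & Konstantinov (2024).

**Notation** We write $\hat v=v/\|v\|$ and $[m]=\{1,\dots,m\}$. For a unit vector $w$, we put $\Pi_w=I-ww^\top$. A dot denotes a time derivative, or the upper right derivative when applied to a norm. The constant $C$ may change from line to line.

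**Objective** The data are $x_i\in\mathbb R^d$ and $y_i\in\{\pm1\}$, where $i\in[n]$, $\|x_i\|\le1$, and $d\ge2$. The loss is
$$L(\theta)=\frac1n\sum_{i=1}^n\ell(y_if(\theta,x_i)),\qquad \ell(t)=\ln(1+e^{-t}).$$

**Architecture** The network is $f(\theta,x)=\sum_{j=1}^m u_j\phi(v_j,x)$ with the smoothed ReLU $\phi(v,x)=\mathbb E\,(v^\top(x+\xi Z))_+$. Here $\xi>0$ and $Z$ is uniform on the unit ball. As a function of $v$, the activation is convex, positively 1-homogeneous, and $(1+\xi)$-Lipschitz. Rotational invariance gives
$$\phi(v,x)=\xi\|v\|\,\psi(\hat v^\top x/\xi),\qquad \psi(t):=\mathbb E\,(t+Z^1)_+. \tag{1}$$
The function $\psi''(t)=c_d(1-t^2)_+^{(d-1)/2}$ is the density of the coordinate $Z^1$, and it is $\frac12$-Hölder. Hence, away from $v=0$, the activation is $C^2$ with a locally $\frac12$-Hölder Hessian.

**Optimization** The parameters follow $\dot\theta=-\nabla L(\theta)$ from $\theta(0)=\sigma\theta^0$, where $|u_j^0|=\|v_j^0\|$. By Euler's identity, $u_j^2-\|v_j\|^2$ is conserved (Du et al., 2018), so $|\dot u_j|\le(1+\xi)|u_j|$. Thus, zero neurons stay zero and may be discarded, while the others satisfy $u_j=s_j\|v_j\|\ne0$ with a fixed sign $s_j$. We identify $\theta$ with $(v_1,\dots,v_m)$ and put $\|\theta\|=\max_j\|v_j\|$. A random initialization is *isotropic* if the pairs $(s_j,\hat v_j^0)$ are independent and uniform on $\{\pm1\}\times\mathbb S^{d-1}$.

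## 4. Simplicity Bias in Early Training

**Key idea** A decoupled neuron climbs $\pm G$ on the sphere, and its height is its growth rate. If the height stays bounded away from the largest possible value, the neuron is negligible, whatever its direction does. Otherwise, the direction comes close to a global extremum at least once, and one close visit traps it.

### 4.1. Alignment from a Small Initialization

**Decoupled dynamics** Define
$$G(v)=\frac1{2n}\sum_{i=1}^n y_i\phi(v,x_i),\qquad \lambda=\max_{\|w\|=1}|G(w)|,\qquad F(v)=\|v\|\nabla G(v),$$
with $F(0)=0$. We assume $\lambda>0$ throughout, since otherwise the time $T_1$ below is undefined. The derivative of $F$ is continuous and 0-homogeneous away from the origin, hence bounded. So $F$ is globally $K$-Lipschitz for some $K>0$.

Since $\ell'(0)=-\frac12$, the gradient flow reads
$$\dot v_j=s_jF(v_j)+E_j(\theta),\qquad \|E_j(\theta)\|\le a\|\theta\|^2\|v_j\|, \tag{2}$$
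where $a=m(1+\xi)^2/4$ and
$$E_j(\theta)=\frac{s_j}{n}\sum_{i=1}^n y_i\big(\ell'(0)-\ell'(y_if(\theta,x_i))\big)\,\|v_j\|\nabla\phi(v_j,x_i).$$
The bound follows from $|\ell''|\le\frac14$ and $|f(\theta,x_i)|\le m(1+\xi)\|\theta\|^2$. Dropping $E_j$ gives
$$\dot z_j=s_jF(z_j),\qquad z_j(0)=v_j^0. \tag{3}$$

**Definition 4.1.** A *global extremum* is a unit vector $p$ with $|G(p)|=\lambda$. It is *concave* if $\operatorname{sign}(G(p))\,\nabla^2G(p)\preceq0$.

**Theorem 4.2** (Proof in Appendix A). *Suppose that all global extrema are concave. For every $m$ and $\theta^0$, there are $\kappa^*>0$, a partition $[m]=P\sqcup R$, and $\kappa_j>0$, $u_j^*\in\mathbb R$, $\hat v_j^*\in\mathbb S^{d-1}$ with the following property. Put $\sigma=r^{1+\kappa^*}$ and $T_1=\frac1\lambda\ln\frac r\sigma$. As $r\to0$, every $j\in P$ satisfies $s_jG(\hat v_j^*)=\lambda$ and*
$$|u_j(T_1)-ru_j^*|=O(r^{1+\kappa^*}),\qquad \|\hat v_j(T_1)-\hat v_j^*\|=O(r^{\kappa^*}), \tag{4}$$
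*while every $j\in R$ satisfies*
$$|u_j(T_1)|=\|v_j(T_1)\|=O(r^{1+\kappa_j}). \tag{5}$$
*Moreover, let the initialization be isotropic and $m\ge C_0\ln(1/\delta)$, where $C_0$ depends only on $G$. Then any given global extremum is captured, that is, equals $\hat v_j^*$ for some $j\in P$, with probability at least $1-\delta$.*

**Remark 4.3.** The proof works for every $\kappa^*\in(0,\lambda/(3K)]$ and gives $u_j^*\neq0$ for $j\in P$. It includes even $d$, which Tsoy & Konstantinov (2024) left open.

**Discussion** These are the conclusions of the original Theorem 4.1. Its proof infers concavity from the second-order condition for an extremum, in the paragraph on the directions of big neurons. However, the extremum is constrained to the sphere, so this condition gives only $\operatorname{sign}(G(p))\nabla^2G(p)\preceq\lambda I$. Section 5 shows that no proof can avoid the stronger inequality.

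### 4.2. Growth to a Constant Scale

**Embedding function** For each distinct direction $p$ among the $\hat v_j^*$ with $j\in P$, let $P_p=\{j\in P:\hat v_j^*=p\}$ and $U_p=(\sum_{j\in P_p}(u_j^*)^2)^{1/2}$. Let $\theta^e$ be the network with one balanced neuron of sign $\operatorname{sign}G(p)$ for each $p$, trained by gradient flow from $v_p^e(T_1)=rU_p\,p$. Its embedding $\chi(\theta^e)$ has neurons $v_j=(|u_j^*|/U_p)\,v_p^e$ for $j\in P_p$ and $v_j=0$ for $j\in R$. The vector $\theta^*=\chi(\theta^e(T_1))/r$ does not depend on $r$.

**Theorem 4.4** (Proof in Appendix B). *Suppose that (4) and (5) hold with $P\ne\emptyset$. For all $j\in P$, suppose that $u_j^*\ne0$, $s_jG(\hat v_j^*)=\lambda$, and $\min_i|x_i^\top\hat v_j^*|\ge\xi+2\Delta$. For $0<\varepsilon\le\min\{\Delta,\frac12\}$, put*
$$T_2^\varepsilon=T_1+\frac1{2\lambda}\ln\frac{\lambda\varepsilon}{2ar^2\|\theta^*\|^2},\qquad \kappa=\min\{\kappa^*,\min_{j\in R}\kappa_j\}.$$
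*Then $\theta^e(T_2^\varepsilon)$ converges as $r\to0$. The embedding $\theta^\varepsilon$ of its limit satisfies, for $j\in P$,*
$$|u_j(T_2^\varepsilon)-u_j^\varepsilon|+\|\hat v_j(T_2^\varepsilon)-\hat v_j^\varepsilon\|=O(r^\kappa+r^2),\qquad |u_j^\varepsilon|=\Theta(\sqrt\varepsilon),\qquad \|\hat v_j^\varepsilon-\hat v_j^*\|\le\varepsilon.$$
*For $j\in R$, we have $|u_j(T_2^\varepsilon)|=\|v_j(T_2^\varepsilon)\|=O(r^{\kappa_j})$.*

**Discussion** This is the second general theorem of Tsoy & Konstantinov (2024), and it needs no added hypothesis. Their regularity condition on $x_i^\top\hat v_j^*$ makes each $\hat v_j^*$ concave, so Proposition 5.4 below supplies (4), (5), and $u_j^*\neq0$.

## 5. The Role of Concavity

### 5.1. Data with Concave Extrema

**Proposition 5.1** (Proof in Appendix C.1). *A global extremum $p$ is concave if $\min_i|p^\top x_i|>\xi$. Furthermore, suppose that every family of at most $d$ inputs is linearly independent. Then, for all sufficiently small $\xi$, we have $\lambda>0$ and all global extrema are concave.*

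The independence condition holds for almost every choice of inputs, and small $\xi$ is the regime for which the model was designed.

### 5.2. Arbitrary Data

**Example 5.2.** Let $\xi<1$, and take the inputs $x_1=e_1$ and $x_2=0$, both labeled $+1$. Put $\beta=\xi\psi(0)>0$. On the cone $\hat v^\top e_1>\xi$, we have $G(v)=(v^\top e_1+\beta\|v\|)/4$. The only global extremum is $e_1$, it is not concave, and $\lambda=(1+\beta)/4$.

Train one positive neuron that starts in this cone at an angle $\alpha(0)>0$ from $e_1$. With $q_i=-\ell'(f(\theta,x_i))/2\in(0,\frac14]$, the exact dynamics is
$$\dot\alpha=-q_1\sin\alpha,\qquad \dot u/u=q_1\cos\alpha+q_2\beta.$$
On $[0,T_1]$, we have $u\le u(0)e^{\lambda t}=O(r)$ and $q_i=\frac14-O(u^2)$. So $\alpha$ decays exponentially and $u(T_1)=\Theta(r)$, which rules out (5). But
$$\alpha(T_1)\ge\alpha(0)e^{-T_1/4}=\alpha(0)\,r^{\kappa^*/(1+\beta)},$$
which rules out (4). Hence, the printed theorem fails for every $\kappa^*>0$.

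The theorem fails whenever some global extremum is not concave.

**Proposition 5.3** (Proof in Appendix C.3). *If the conclusions of Theorem 4.2 hold for a dataset, then all its global extrema are concave.*

The separation of neurons and their alignment nevertheless hold for all data.

**Proposition 5.4** (Proof in Appendix C.4). *For any dataset, any $\theta^0$, and $\kappa^*\in(0,\lambda/(3K)]$, there is a partition $[m]=P\sqcup R$ such that (5) holds on $R$ with some $\kappa_j>0$. For $j\in P$,*
$$u_j(T_1)/r\to u_j^*\ne0,\qquad \hat v_j(T_1)\to\hat v_j^*,\qquad s_jG(\hat v_j^*)=\lambda.$$
*The rates (4) hold for each $j\in P$ whose limit $\hat v_j^*$ is concave.*

**Remark 5.5.** This convergence can be slower than every power of $r$. For $d=3$, we have $\psi(t)=(3+8t+6t^2-t^4)/16$ on $[-1,1]$. Let $\xi\le1$. Label $\pm\xi e_1$ and seven copies of $0$ positively, and four copies of each of $\pm\xi e_1/2$ negatively. On the sphere, $G(w)=c(2-\tau^4)$, where $\tau=w^\top e_1$ and $c>0$. For a positive neuron with $0<\tau(0)<1$, Equation (3) gives $\dot\tau=-4c\tau^3(1-\tau^2)$, so $\tau=\Theta(t^{-1/2})$. By Lemma A.2, the alignment error at $T_1$ is $\Theta(|\ln r|^{-1/2})$.

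## 6. Conclusion

Early simplicity bias follows from monotonicity on the sphere, attraction near a global extremum, and one Lipschitz comparison. Concavity of the global extrema is necessary and sufficient for the original quantitative statement, and alignment without a rate holds for all data.

---

# Supplementary Material

- Appendix A proves the main result, Theorem 4.2, and does not use the other appendices.
- Appendix B proves Theorem 4.4.
- Appendix C proves the results of Section 5.

## A. Proof of Theorem 4.2

### A.1. Analysis of Equation (3)

Fix a neuron, drop its index, and put $g=sG$ and $w=\hat z$. Euler's identity $w^\top\nabla g(w)=g(w)$ gives
$$\frac{d}{dt}\ln\|z\|=g(w),\qquad \dot w=\nabla g(w)-g(w)w,\qquad \frac d{dt}g(w)=\|\dot w\|^2. \tag{6}$$

**Lemma A.1.** *There is $\rho_0>0$, depending only on $G$, with the following property. Let $p$ be a concave global extremum with $g(p)=\lambda$. If $\|w(t_0)-p\|\le\rho_0$ for some $t_0$, then $z(t)=ce^{\lambda t}p+O(1)$ as $t\to\infty$, for some $c>0$.*

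*Proof.* Put $\rho=\|w-p\|$. Since $p$ maximizes $g$ on the sphere, $\nabla g(p)=\lambda p$ and $\lambda-g(w)=O(\rho^2)$. As the Hessian is $\frac12$-Hölder, for $\rho\le\frac12$ we get
$$\begin{aligned}\dot w&=\big(\nabla g(w)-\nabla g(p)\big)-\lambda(w-p)+(\lambda-g(w))w\\&=(\nabla^2g(p)-\lambda I)(w-p)+O(\rho^{3/2}).\end{aligned}$$
Taking the inner product with $w-p$ and using concavity,
$$\dot\rho\le(-\lambda+C\sqrt\rho)\,\rho, \tag{7}$$
where $C$ depends only on $G$.

Choose $\rho_0\le\frac14$ with $C\sqrt{\rho_0}\le\lambda/2$. Then (7) gives $\rho(t)\le\rho_0e^{-\lambda(t-t_0)/2}$ for $t\ge t_0$. In particular, $\sqrt\rho$ is integrable, so (7) improves this bound to $\rho=O(e^{-\lambda t})$. Consequently, $\lambda-g(w)=O(e^{-2\lambda t})$. With $c=\|z(0)\|\exp(-\int_0^\infty(\lambda-g(w))\,dt)>0$, the first identity in (6) yields
$$z(t)=ce^{\lambda t}\big(1+O(e^{-2\lambda t})\big)\big(p+O(e^{-\lambda t})\big)=ce^{\lambda t}p+O(1).\qquad\square$$

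### A.2. Coupling Equations (2) and (3)

**Lemma A.2.** *For any dataset and $0<\kappa^*\le\lambda/(3K)$, we have $v_j(T_1)=\sigma z_j(T_1)+O(\sigma^2)$ for all $j$.*

*Proof.* By homogeneity, $\sigma z_j$ solves the differential equation in (3). Also, $\|z_j(t)\|\le\|\theta^0\|e^{Kt}$. Put $\omega=\max_j\|v_j-\sigma z_j\|$, so that $\omega(0)=0$. As long as $\omega\le\sigma$, we have $\|\theta\|\le C\sigma e^{Kt}$, and (2) gives
$$\dot\omega\le K\omega+C\sigma^3e^{3Kt},\qquad\text{hence}\qquad \omega\le C\sigma^3e^{3Kt}.$$
For $t\le T_1$, we have $e^{3Kt}\le r^{-3K\kappa^*/\lambda}\le1/r\le1/\sigma$, so $\omega\le C\sigma^2$. For small $r$, this is less than $\sigma$, so the estimate persists until $T_1$. $\square$

### A.3. Final Bound

Fix $\kappa^*$ as in Lemma A.2, and recall that $\sigma e^{\lambda T_1}=r$. By (6), $s_jG(\hat z_j(t))$ is nondecreasing and has a limit $\lambda_j\le\lambda$. Let $P=\{j:\lambda_j=\lambda\}$ and $R=[m]\setminus P$.

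**Small neurons** For $j\in R$, Equation (6) gives $\|z_j(t)\|\le\|v_j^0\|e^{\lambda_jt}$. Lemma A.2 then gives (5) with $\kappa_j=\kappa^*(1-(\lambda_j)_+/\lambda)\in(0,\kappa^*]$.

**Prominent neurons** For $j\in P$, let $\hat v_j^*$ be any cluster point of $\hat z_j(t)$ as $t\to\infty$. Then $s_jG(\hat v_j^*)=\lambda$, and $\hat z_j$ comes within $\rho_0$ of $\hat v_j^*$. The two lemmas give
$$v_j(T_1)=rc_j\hat v_j^*+O(\sigma),\qquad c_j>0.$$
Taking norms and directions yields (4) with $u_j^*=s_jc_j$.

**Neuron capture** By Lemma A.1, neuron $j$ captures $p$ whenever $s_j=\operatorname{sign}G(p)$ and $\|\hat v_j^0-p\|\le\rho_0$. These $m$ events are independent and have a common probability $q>0$ that depends only on $G$. They all fail with probability $(1-q)^m$, which is at most $\delta$ for $m\ge q^{-1}\ln(1/\delta)$. $\blacksquare$

## B. Proof of Theorem 4.4

The squares of the weights $|u_j^*|/U_p$ sum to one over $P_p$, so $\chi$ preserves the network function. By homogeneity, it therefore maps gradient flow trajectories to gradient flow trajectories.

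Measure time from $T_1$. Then $\theta^r:=\chi(\theta^e)$ is the solution of (2) that starts at $r\theta^*$. Put $t_r=T_2^\varepsilon-T_1$ and $b(t)=r\|\theta^*\|e^{\lambda t}$, so that $ab(t_r)^2=\lambda\varepsilon/2$.

Call a solution *$r$-admissible* if $\|\theta(0)-r\theta^*\|\le\zeta r$. Here $\zeta>0$ is fixed and so small that admissibility implies $\|\theta(0)\|\le1.05\,b(0)$ and $\|\hat v_j(0)-\hat v_j^*\|<\varepsilon/2$ for $j\in P$.

### B.1. Coupling Admissible Solutions

**Norms** For each nonzero neuron, (2) gives
$$\Big|\frac d{dt}\ln\|v_j\|-s_jG(\hat v_j)\Big|\le a\|\theta\|^2. \tag{8}$$
Consider an admissible solution. As long as $\|\theta\|\le\sqrt2\,b$ and $t\le t_r$,
$$\int_0^ta\|\theta\|^2\le\frac{ab(t)^2}\lambda\le\frac\varepsilon2\le\frac14,\qquad\text{so}\qquad\|v_j(t)\|\le e^{1/4}\|v_j(0)\|e^{\lambda t}. \tag{9}$$
Since $1.05\,e^{1/4}<\sqrt2$, these bounds persist on $[0,t_r]$.

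**Directions** Let $j\in P$. On the cone $\|\hat v-\hat v_j^*\|<2\Delta$, each $\phi(\cdot,x_i)$ is linear. There, $s_jG(v)=\lambda v^\top\hat v_j^*$ and $s_jF(v)=\lambda\|v\|\hat v_j^*$. This field is $\lambda$-Lipschitz and turns $v$ towards $\hat v_j^*$. Only $E_j$ can increase $\|\hat v_j-\hat v_j^*\|$, so
$$\|\hat v_j(t)-\hat v_j^*\|\le\|\hat v_j(0)-\hat v_j^*\|+ab(t)^2/\lambda<\varepsilon. \tag{10}$$
In particular, the neuron stays in the cone until $t_r$.

**Differences** Each summand of $E_j$ is a product of two factors. On the ball $\|\theta\|\le\sqrt2\,b$, the loss factor is $O(b^2)$ and $O(b)$-Lipschitz. The factor $\|v_j\|\nabla\phi(v_j,x_i)$ is $O(b)$ and, like $F$, is $O(1)$-Lipschitz. Hence, $E_j$ is $O(b^2)$-Lipschitz on this ball.

Let $\theta$ and $\theta'$ be admissible, and let the neurons of $\theta'$ in $R$ be zero. Using the cones for $P$ and (8) for $R$, we get $\frac d{dt}\|\theta-\theta'\|\le(\lambda+Cb^2)\|\theta-\theta'\|$. Since $\int_0^{t_r}b^2=O(1)$,
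$$\|\theta(t_r)-\theta'(t_r)\|\le\frac Cr\,\|\theta(0)-\theta'(0)\|. \tag{11}$$

### B.2. Finding the Limit

Let $r'<r$ and $\tau=\frac1\lambda\ln\frac r{r'}=t_{r'}-t_r$. The ray $r'e^{\lambda t}\theta^*$ solves (2) with $E_j$ removed. By Appendix B.1, its distance $\omega$ from $\theta^{r'}$ satisfies $\omega(0)=0$ and $\dot\omega\le\lambda\omega+C(r'e^{\lambda t})^3$. Thus, $\theta^{r'}(\tau)=r\theta^*+O(r^3)$, uniformly in $r'$.

For small $r$, the solution $\theta^{r'}(\tau+\cdot)$ is therefore $r$-admissible, and (11) gives $\|\theta^{r'}(t_{r'})-\theta^r(t_r)\|=O(r^2)$. So $\theta^r(t_r)=\theta^\varepsilon+O(r^2)$ for some limit $\theta^\varepsilon$. Since $\chi$ is a fixed linear injection, $\theta^e(T_2^\varepsilon)$ converges too.

### B.3. Final Bound

Consider $\theta^r$ and $j\in P$. By (10), $\|\hat v_j-\hat v_j^*\|\le ab^2/\lambda\le\varepsilon/2$, hence $\lambda-s_jG(\hat v_j)\le ab^2$. Then (8) gives $|\frac d{dt}\ln\|v_j\|-\lambda|\le3ab^2$, whose integral over $[0,t_r]$ is less than one. So $\|v_j(t_r)\|$ is within a factor $e$ of
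$$r|u_j^*|e^{\lambda t_r}=\frac{|u_j^*|}{\|\theta^*\|}\sqrt{\frac{\lambda\varepsilon}{2a}}.$$
Letting $r\to0$ proves the two claims about $\theta^\varepsilon$.

By (4) and (5), the original network starts this phase at $r\theta^*+O(r^{1+\kappa})$. It is admissible for small $r$, so (11) and Appendix B.2 place it within $O(r^\kappa+r^2)$ of $\theta^\varepsilon$ at time $t_r$. Taking norms and directions gives the bounds for $P$. The bound for $R$ follows from (5) and (9). $\blacksquare$

## C. Proofs for Section 5

### C.1. Proof of Proposition 5.1

If $|p^\top x_i|>\xi$, then $\phi(\cdot,x_i)$ is linear near $p$. This proves the first claim.

For the second, write $G_\xi$ for $G$. As $\xi\to0$, it converges uniformly on the sphere to $G_0(v)=\frac1{2n}\sum_iy_i(v^\top x_i)_+$. The inputs are nonzero and pairwise non-parallel, so $G_0$ has a kink along $x_1^\perp$ and is not identically zero. Thus, $\lambda>0$ for small $\xi$.

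Suppose that $\xi_k\to0$ and that $p_k$ is a non-concave global extremum of $G_{\xi_k}$. Passing to a subsequence, we may assume that $G_{\xi_k}(p_k)$ has a fixed sign $s$ and that $p_k\to p$. Then $p$ maximizes $sG_0$ on the sphere.

Let $S=\{i:p^\top x_i=0\}$. These inputs lie in a hyperplane, so $|S|<d$ and they are independent. For $i\in S$, choose $q\perp p$ with $q^\top x_i=1$ and $q^\top x_l=0$ for $l\in S\setminus\{i\}$. For small $t>0$,
$$2sG_0(p)+\frac{sy_it}{2n}=sG_0(p+tq)+sG_0(p-tq)\le2sG_0(p)\sqrt{1+t^2\|q\|^2}.$$
Letting $t\to0$ shows that $sy_i=-1$. So the summands of $sG_{\xi_k}$ indexed by $S$ are concave functions. For large $k$, the other summands are linear near $p_k$. Hence, $p_k$ is concave, a contradiction. $\blacksquare$

### C.2. A Gradient Inequality

For non-concave extrema, we use the following case of Theorem 3.1 of Bolte et al. (2007). *If $h$ is subanalytic and $C^1$ on a closed ball centered at $p$, and $\nabla h(p)=0$, then $|h-h(p)|^\eta\le C\|\nabla h\|$ near $p$, for some $\eta\in(0,1)$ and $C>0$.*

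Choose $s$ such that $g=sG$ has maximum $\lambda$ on the sphere, and put $h(v)=\lambda\|v\|-g(v)$. The function $\psi$ is linear on each side of $[-1,1]$. On $[-\frac\pi2,\frac\pi2]$, the function $\psi(\sin\alpha)$ agrees with an entire function, because
$$\frac d{d\alpha}\psi'(\sin\alpha)=c_d\cos^d\alpha,\qquad \frac d{d\alpha}\psi(\sin\alpha)=\psi'(\sin\alpha)\cos\alpha.$$
So $\psi$ is subanalytic, and by (1), so is $h$ on closed balls that avoid the origin.

For unit $w$, put $X(w)=\nabla g(w)-g(w)w$. Then $\nabla h(w)=h(w)w-X(w)$. Near each zero of $h$ on the sphere, we obtain $h^\eta\le C(h+\|X\|)$. For small $h$, the term $Ch$ can be absorbed into the left side. By compactness of the zero set, there are $c>0$ and $h_0,\eta\in(0,1)$ such that
$$\|X(w)\|\ge c\,h(w)^\eta\qquad\text{whenever }\|w\|=1\text{ and }h(w)\le h_0. \tag{12}$$

### C.3. Proof of Proposition 5.3

The capture statement with $\delta=\frac12$ gives a width $m$ at which each global extremum is captured with probability at least $\frac12$. A network captures at most $m$ extrema, so there are at most $2m$ in total. In particular, they are isolated.

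Suppose that a global extremum $p$ is not concave. Let $s=\operatorname{sign}G(p)$, and use the notation of Appendix C.2. We construct a network with two neurons of sign $s$ for which every $\kappa^*>0$ fails.

**Dynamics near $p$** As long as $\|\theta\|\le2\sigma\|\theta^0\|e^{\lambda t}$ and $t\le T_1$, both $\|\theta\|^2$ and $\int_0^t\|\theta\|^2$ are $O(r^2)$. By (8), this norm bound persists until $T_1$ for small $r$. The directions of both neurons solve the same equation
$$\dot w=X(w)+\sum_{i=1}^n c_i(t)\,\Pi_w\nabla\phi(w,x_i),\qquad c_i(t)=O(\|\theta(t)\|^2). \tag{13}$$

Homogeneity gives $\nabla^2g(p)p=0$. So $A=\nabla^2g(p)-\lambda I$ acts on $p^\perp$ and has an eigenvalue greater than $-\lambda$ there. Choose $\gamma\in(0,\lambda)$ such that $A+\gamma I$ is invertible on $p^\perp$ and has a positive eigenvalue. Let $\nu>0$ be the smallest absolute value of its eigenvalues.

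In the coordinate $q=\Pi_pw$, Equation (13) becomes $\dot q=Aq+N(t,q)$. On a sufficiently small closed cap $B$ around $p$, the map $N(t,\cdot)$ is $\nu$-Lipschitz for all small $r$ and $t\le T_1$. We also choose $B$ to contain no other global extremum.

Start the first neuron at $q_1=0$. Start the second at an eigenvector $q_2\ne0$ of $A+\gamma I$ with a positive eigenvalue. Take $q_2$ so small that the initial value of $h$ is below both $h_0$ and $\min_{\partial B}h$.

**Both neurons are prominent** By (13), each direction satisfies
$$h(w(t))\le h(w(t_0))+O(r^2),\qquad 0\le t_0\le t\le T_1. \tag{14}$$
Thus, both directions stay in $B$. For fixed $t_0$, the point $w(t_0)$ tends to its decoupled counterpart as $r\to0$. Along the decoupled flow, $\dot h=-\|X\|^2\le-c^2h^{2\eta}$, so $h\to0$.

Taking $t_0$ arbitrarily large in (14), we conclude that $w(T_1)\to p$ and $\int_0^{T_1}h(w)\,dt=o(T_1)$. By (8), $\|v_j(T_1)\|=r^{1+o(1)}$, so (5) fails. Both neurons must therefore satisfy (4) with $\hat v_j^*=p$, which gives
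$$\|q_2(T_1)-q_1(T_1)\|=O(r^{\kappa^*})=O(e^{-\lambda T_1}). \tag{15}$$

**The neurons approach each other too slowly** Let $J$ be obtained from $A+\gamma I$ by replacing its eigenvalues with their signs. For $Q=e^{\gamma t}(q_2-q_1)$,
$$\frac d{dt}Q^\top JQ\ge2Q^\top J(A+\gamma I)Q-2\nu\|Q\|^2\ge0.$$
Hence, $\|Q(T_1)\|^2\ge Q(0)^\top JQ(0)=\|q_2(0)\|^2>0$. Since $\gamma<\lambda$ and $T_1\to\infty$, this contradicts (15). $\blacksquare$

### C.4. Proof of Proposition 5.4

Define $P$ and $R$ as in Appendix A.3. The proof of (5) did not use concavity.

For $j\in P$, put $w=\hat z_j$ and $g=s_jG$, so that $h(w(t))\to0$. If $h$ vanishes at some time, then $w$ is stationary. Otherwise, (6) and (12) give, for large $t$,
$$-\frac{d}{dt}\frac{h^{1-\eta}}{1-\eta}=h^{-\eta}\|\dot w\|^2\ge c\|\dot w\|\ge c^2h.$$
In either case, $\|\dot w\|$ and $h=\lambda-g(w)$ are integrable. Thus, $w$ converges to some $\hat v_j^*$, and (6) shows that $e^{-\lambda t}z_j(t)\to c_j\hat v_j^*$ with $c_j>0$. Lemma A.2 gives $v_j(T_1)/r\to c_j\hat v_j^*$. If $\hat v_j^*$ is concave, Lemma A.1 applies and yields (4) as in Appendix A.3. $\blacksquare$
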